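# Exact Characterizations of Adaptive Liquidity: Convex Cost Functions and Finite-Outcome Price Spaces

Claude

*Autonomous unpublished manuscript*

A market maker has adaptive liquidity if a fixed purchase moves prices less and less as volume grows. Li and Vaughan [2013] described buy-only market makers satisfying this and five other axioms. Their description covers only complete markets, assumes a bounded conjugate, and gives only sufficient conditions for prices to exist. We remove all three restrictions. For arbitrary bounded securities, we give necessary and sufficient conditions on the conjugate for a convex cost function to satisfy the six axioms. For finitely many outcomes and nonconstant securities, we determine exactly which sets arise as price spaces, without assuming that the cost function is convex. These sets need not be curved, and many are polyhedral. On each of them, price impact can be made to decay at any prescribed rate slower than the inverse of volume. It cannot decay faster than the inverse of volume unless the set is a box. For complete markets whose prices are at most 1 and sum to at most $1+t$, where $0<t<1$, we obtain a single market maker whose guaranteed profit is optimal in every state up to a sublinear term. We also give counterexamples to two statements in the earlier characterization.

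Categories and Subject Descriptors: J.4 [**Social and Behavioral Sciences**]: Economics

Additional Key Words and Phrases: Market making, adaptive liquidity, conjugate duality

## 1. INTRODUCTION

Consider a market on a tennis tournament, with one security per player that pays \$1 if that player wins. An automated market maker quotes a price for every security and revises its quotes after each purchase. On the first day, an order for a hundred shares may be most of the available evidence, and it should move prices substantially. After a million shares have been sold, the same order should barely register. A market maker that behaves in this way has *adaptive liquidity*.

Li and Vaughan [2013] studied this requirement together with path independence, information incorporation, existence of instantaneous prices, bounded loss, and no arbitrage. They considered cost functions $C(q)=\sup_{a\in Y_0}a\cdot q-R_0(a)$, and their main theorem ties adaptive liquidity to the absence of line segments in the upper boundary of $Y_0$. They noted that the theorem is not a full equivalence and that it requires $R_0$ to be bounded. They left open its extension to securities with general payoffs.

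We close these gaps. The boundedness assumption turns out to matter: without it, the geometry of the answer is different.

- **Cost functions (Theorem 3.10).** For arbitrary bounded securities, we characterize the convex cost functions that satisfy the six axioms. The central condition is that the conjugate bends more and more sharply along chords that approach the boundary of its domain or escape to infinity.
- **Price spaces (Theorem 4.1).** For finitely many outcomes and nonconstant securities, we characterize the price spaces of all markets that satisfy the axioms, convex or not. In a complete market, strict curvature of the whole boundary is replaced by a condition at $\binom n2$ points: the midpoint of each edge of the probability simplex must be interior.
- **Rates (Theorem 5.2).** In the same setting, every possible price space supports price impact at most $g(x)/x$ at large volume $x$, for any given $g\to\infty$. When prices are bounded, we determine exactly when $O(1/x)$ is possible.
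- **Profit (Theorem 5.3).** In a complete market with the price limits stated above, one market maker is asymptotically the most profitable in all states at once. Every market maker with a bounded conjugate that obeys the same axioms and limits falls short by a linear amount along some ray.

Two statements of Li and Vaughan need correction. In a buy-only market, information incorporation does not imply convexity (Example 3.1). This is why convexity appears as a hypothesis in Theorem 3.10. Also, their curvature condition does not suffice for adaptive liquidity (Example 3.9).

Section 2 reviews earlier work. Section 3 characterizes cost functions, Section 4 characterizes price spaces, and Section 5 treats rates and profit.

## 2. BACKGROUND AND RELATED WORK

### 2.1. Cost Functions and Adaptive Liquidity

Hanson [2003] introduced market scoring rules. Abernethy et al. [2013] derived convex cost functions from axioms, for general securities, and expressed worst-case loss through the conjugate. Othman et al. [2010] and Othman and Sandholm [2011] made liquidity grow with volume by using positively homogeneous cost functions. Othman and Sandholm [2012] gave a path-dependent alternative.

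The closest work is Theorem 3.12 of Li and Vaughan [2013]. It concerns a complete market with bounded $R_0$ and well-defined prices. It asserts that no arbitrage, bounded loss, and liquidity adaptation hold exactly when three conditions hold:

1. All points of $Y_0$ are nonnegative and have coordinate sum at least 1.
2. Every probability vector is dominated by a point of $Y_0$.
3. The set $\partial^+Y_0$ of undominated points of $Y_0$ contains no line segment.

Our axioms are theirs, extended to general payoffs.

### 2.2. Later Work

Abernethy et al. [2014] placed buy-only markets in a larger volume-parameterized framework. For general securities, they built a market with bounded loss, no arbitrage, increasing liquidity, and shrinking spread. They proved that information incorporation cannot be added to this list. We keep information incorporation and do not ask for a shrinking spread. Nueve et al. [2026] adapt liquidity by learning a mixture of cost functions. Cotton [2026] studies the nonconvex cost functions that arise when information incorporation is dropped. To our knowledge, no later work completes the characterization of Li and Vaughan.

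### 2.3. Tools from Convex Analysis

We use biconjugation and the following facts from Rockafellar [1970], for a closed proper convex function $f$.

- The relations $q\in\partial f(a)$, $a\in\partial f^*(q)$, and $f(a)+f^*(q)=a\cdot q$ are equivalent (Theorem 23.5).
- The function $f$ is continuous relative to any polyhedral subset of its domain (Theorems 10.2 and 20.5).
- If the line $a+td$ meets the interior of $\operatorname{dom}f$, then the subdifferential of $t\mapsto f(a+td)$ equals $d\cdot\partial f(a+td)$ for every $t$ (Theorem 23.9).

Condition (B1) below is a version of the classical duality between uniform convexity and uniform smoothness [Zălinescu 1983; Azé and Penot 1995]. Lemma 3.2(b) is a version of the density theorem of Arrow et al. [1953]. We prove both in the form that we need.

## 3. AN EXACT CHARACTERIZATION

### 3.1. Buy-Only Markets with General Securities

There are $n$ securities and a set $\Omega$ of outcomes. In outcome $\omega$ the securities pay $\rho(\omega)\in\mathbb R^n$, and $\rho$ is bounded. The market is *complete* if $n\ge2$ and the payoff vectors are the standard basis vectors $e_1,\dots,e_n$. Traders may only buy, so bundles and market states lie in $K=\mathbb R^n_+$.

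We write $\|q\|$ for the $\ell_1$ norm of a bundle, which is its volume. Prices are measured in $\|\cdot\|_\infty$, and $|\cdot|$ is the Euclidean norm. The all-ones vector is $\mathbf 1$. We say that $b$ *dominates* $a$, written $a\preceq b$, if $b-a\in K$. The *join* $a\vee b$ is the coordinatewise maximum. We put $\operatorname{extend}(S)=S-K$ and call $S$ *down-closed* if $S=\operatorname{extend}(S)$.

Let $H$ be the closed convex hull of $\rho(\Omega)$, and let $A=H+K$. By separation,

$$A=\{a: a\cdot r\ge \inf_\omega\rho(\omega)\cdot r\ \text{ for all } r\in K\}.$$

### 3.2. The Axioms

PROPERTY 1 (PATH INDEPENDENCE). *Splitting a purchase into consecutive purchases does not change its total cost.*

Equivalently, there is a cost function $C:K\to\mathbb R$ such that buying $r$ in state $q$ costs $C(q+r)-C(q)$ [Li and Vaughan 2013, Proposition 3.1]. We normalize $C(0)=0$. Except in Remark 4.4, all markets have this property.

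PROPERTY 2 (INFORMATION INCORPORATION). *For all $q,r\in K$, $\;C(q+2r)-C(q+r)\ge C(q+r)-C(q)$.*

PROPERTY 3 (EXISTENCE OF INSTANTANEOUS PRICES). *There is a continuous map $p:K\to\mathbb R^n$ such that $C(q')-C(q)=\int_0^1p(q+\theta(q'-q))\cdot(q'-q)\,d\theta$ for all $q,q'\in K$.*

Thus $p=\nabla C$, and prices are continuous up to the boundary of $K$. Li and Vaughan also use this continuity. It is automatic when, as in their bounded setting, $C$ is the restriction of a finite convex function on $\mathbb R^n$ that is differentiable at each point of $K$.

PROPERTY 4 (BOUNDED LOSS). $\sup_{q\in K,\,\omega\in\Omega}\ \rho(\omega)\cdot q-C(q)<\infty$.

PROPERTY 5 (NO ARBITRAGE). *For all $q,r\in K$, $\;C(q+r)-C(q)\ge\inf_\omega\rho(\omega)\cdot r$.*

PROPERTY 6 (LIQUIDITY ADAPTATION). *For each $r\in K$, $\;\|p(q+r)-p(q)\|_\infty\to0$ as $\|q\|\to\infty$ in $K$.*

Properties 2 and 3 make $C$ convex along every direction in $K$. Hence

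$$p(q)\cdot r\le C(q+r)-C(q)\le p(q+r)\cdot r\qquad(q,r\in K).\tag{1}$$

Contrary to Proposition 3.2 of Li and Vaughan, they do not make $C$ convex.

*Example 3.1.* In a complete market with $n=2$, let $C(q)=f(q_1+q_2)+\varepsilon\psi(q)$. Here $f(s)=2s+\sqrt{1+s^2}-1$, and $\psi\ge0$ is a nonzero smooth function with compact support in $\operatorname{int}K$. For small $\varepsilon>0$, both prices are at least 1, and the second derivative of $C$ along every $r\in K$ is nonnegative. Both prices tend to 3 as $\|q\|\to\infty$. So all six properties hold. However, $C$ is not convex on any segment $\{q\in K:q_1+q_2=s\}$ on which $\psi$ is somewhere positive.

**The conjugate and the price space.** For a market with Property 3, convex or not, define

$$R(a)=\sup_{q\in K}\,a\cdot q-C(q),\qquad \sigma(u)=\sup_{q\in K}\,p(q)\cdot u\quad(u\in K).$$

The function $R$ is closed, convex, nonnegative, and nondecreasing in each coordinate. The *price space* is

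$$Y=\{a:a\cdot u\le\sigma(u)\text{ for all }u\in K\}.$$

It is the smallest closed, convex, down-closed set containing every quoted price vector, and $\sigma$ is its support function. Property 3 gives

$$C(q+\lambda u)\le C(q)+\lambda\sigma(u)\qquad(q,u\in K,\ \lambda>0).\tag{2}$$

Taking $q=0$ and $\lambda\to\infty$ shows that $\operatorname{dom}R\subseteq Y$. If $C$ is convex, then $R(p(q))=p(q)\cdot q-C(q)$ is finite, so $Y=\operatorname{cl}\operatorname{dom}R$. In the setting of Li and Vaughan, with $R_0$ bounded and $Y_0$ compact, we have $Y=\operatorname{extend}(Y_0)$.

A *face* of $Y$ is a set $\{a\in Y:a\cdot u=\sigma(u)\}$ with $u\in K\setminus\{0\}$. Two points of $Y$ lie on a common face exactly when their midpoint is not in $\operatorname{int}Y$.

Call a closed convex function $R:\mathbb R^n\to[0,\infty]$ a *regularizer* if it is nondecreasing, $\inf R=0$, and $R^*$ is finite on $K$. Monotonicity forces $R^*=\infty$ outside $K$. Conjugation is therefore a bijection between regularizers and continuous convex cost functions on $K$ with $C(0)=0$.

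A point $a\in\operatorname{dom}R$ is *efficient* if $R(b)>R(a)$ for every $b\succeq a$ other than $a$. Let $E$ be the set of efficient points.

LEMMA 3.2. *Let $C$ be convex and satisfy Property 3.*

*(a) If $a\in E$ and $q\in\partial R(a)$, then $a=p(q)$.*

*(b) $p(K)\subseteq E\subseteq\operatorname{cl}p(K)$.*

PROOF. If $q\in\partial R(a)$, then $q$ maximizes $a\cdot q'-C(q')$ over $q'\in K$. The first-order conditions are $a\preceq p(q)$ and $a\cdot q=p(q)\cdot q$. They give $R(p(q))=R(a)$, which proves (a).

Next suppose that $a\succeq p(q)$ and $R(a)\le R(p(q))$. Then $R(a)\le a\cdot q-C(q)$, so $q\in\partial R(a)$ and $a\preceq p(q)$. Hence $p(q)\in E$.

Finally, let $a\in E$, and let $q_k$ maximize $a\cdot q-C(q)-|q|^2/(2k)$ over $K$. Comparison with $q=0$ gives $|q_k|^2\le2kR(a)$, so $q_k/k\to0$. The first-order conditions give $p(q_k)\succeq a-q_k/k$ and $p(q_k)\cdot q_k\le a\cdot q_k$. The second inequality yields $R(p(q_k))\le R(a)$, and hence $p_i(q_k)\le R(a)+C(e_i)$. So $p(q_k)$ has a limit point $b\succeq a$ with $R(b)\le R(a)$. Efficiency gives $b=a$. □

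PROPOSITION 3.3. *Assume Property 3. The worst-case loss equals $\sup_\omega R(\rho(\omega))$. No Arbitrage holds if and only if $p(K)\subseteq A$. If $C$ is convex, this is equivalent to $E\subseteq A$.*

PROOF. The first claim is the definition of $R$. Applying Property 5 to $\theta r$ and letting $\theta\downarrow0$ gives $p(q)\in A$. The converse follows by integrating prices. The last claim follows from Lemma 3.2(b), since $A$ is closed. □

### 3.3. Liquidity Adaptation

For distinct $a,b\in\operatorname{dom}R$, let $\varphi(\theta)=R(a+\theta(b-a))$. The *bend* of the chord $[a,b]$ is

$$\beta(a,b)=\frac{\varphi'(1^-)-\varphi'(0^+)}{\|b-a\|_\infty}\in[0,\infty].$$

It is the total change in the slope of $R$ along the chord, and it depends only on the values of $R$ on that chord. If $q\in\partial R(a)$ and $q'\in\partial R(b)$, then

$$\beta(a,b)\le\frac{(q'-q)\cdot(b-a)}{\|b-a\|_\infty}\le\|q'-q\|.\tag{3}$$

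*Definition 3.4 (Bending Condition).* A regularizer $R$ satisfies the *Bending Condition* if, for every $\varepsilon>0$, the chords $[a,b]$ with $a,b\in E$ and $\|a-b\|_\infty\ge\varepsilon$ have the following two properties.

- **(B1)** Their bends are bounded away from zero.
- **(B2)** For each $L<\infty$, the midpoints of those with bend at most $L$ lie in a compact subset of $\operatorname{int}\operatorname{dom}R$.

THEOREM 3.5. *Let $R$ be a regularizer, and let $C=R^*$ on $K$. Then $C$ satisfies Existence of Instantaneous Prices and Liquidity Adaptation if and only if $R$ satisfies the Bending Condition.*

The proof has three parts. Lemma 3.6 proves sufficiency. Lemma 3.7 describes $R$ on the faces of $Y$, and Lemma 3.8 uses it to prove necessity. The difficulty in the last step is that a trader cannot sell. Property 6 therefore bounds price movements from one side only, and we must apply it at both ends of a chord.

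LEMMA 3.6. *The Bending Condition implies Properties 3 and 6.*

PROOF. For $q\in\operatorname{int}K$, the set $\partial C(q)$ is nonempty. Its elements maximize $a\cdot q-R(a)$, so they are efficient. By (3) and (B1), $\partial C$ is single-valued and uniformly continuous on $\operatorname{int}K$. It extends to a uniformly continuous map $p$ on $K$. Since $C$ is continuous on $K$, Property 3 follows.

Suppose that Property 6 fails. By continuity, there are $r\in K$, $\varepsilon>0$, and $q_k\in\operatorname{int}K$ with $\|q_k\|\to\infty$ such that $a_k=p(q_k)$ and $b_k=p(q_k+r)$ are at least $\varepsilon$ apart. By (3), $\beta(a_k,b_k)\le\|r\|$.

By (B2), the midpoints $m_k$ are bounded, and there are $\delta>0$ and $M$ with $R(m_k+\delta\mathbf 1)\le M$ for all $k$. Uniform continuity on the convex set $K$ bounds $a_k-b_k$, so $a_k$ and $b_k$ are bounded too. Since $R\ge0$,

$$C(q_k)+C(q_k+r)\le a_k\cdot q_k+b_k\cdot(q_k+r)=2m_k\cdot q_k+O(1).$$

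On the other hand,

$$C(q_k)+C(q_k+r)\ge(m_k+\delta\mathbf 1)\cdot(2q_k+r)-2M=2m_k\cdot q_k+2\delta\|q_k\|-O(1).$$

These bounds are incompatible for large $k$. □

The next lemma does not assume that $C$ is convex. Its proof develops an idea from Lemma 3.11 of Li and Vaughan: buy heavily in the normal direction of a face, and then buy a single security.

LEMMA 3.7 (JOINS). *Assume Properties 2, 3, and 6. If $a,b\in\operatorname{dom}R$ lie on a common face of $Y$ with normal $u$, then*

$$\liminf_{\lambda\to\infty}p(\lambda u)\succeq a\vee b\qquad\text{and}\qquad R(a\vee b)\le\min\{R(a),R(b)\}.$$

*In particular, if $a$ is efficient, then $b\preceq a$.*

PROOF. Let $z\in\{a,b\}$, so that $z\cdot u=\sigma(u)$. For $T>0$, (1) and (2) give

$$\lambda\sigma(u)+Tz_i-R(z)\le C(\lambda u+Te_i)\le\lambda\sigma(u)+Tp_i(\lambda u+Te_i).$$

Let $\lambda\to\infty$, use Property 6, and then let $T\to\infty$. This gives $\liminf_\lambda p_i(\lambda u)\ge z_i$, which is the first claim.

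For any $q\in K$, (2) and (1) give

$$C(q)\ge C(q+\lambda u)-\lambda\sigma(u)\ge C(\lambda u)-\lambda\sigma(u)+p(\lambda u)\cdot q\ge p(\lambda u)\cdot q-R(z).$$

Letting $\lambda\to\infty$ yields $C(q)\ge(a\vee b)\cdot q-R(z)$. Hence $R(a\vee b)\le R(z)$. □

LEMMA 3.8. *If $C$ is convex and satisfies Properties 3 and 6, then $R$ satisfies the Bending Condition.*

PROOF. Put $\eta_T(q)=\max_i\,[p_i(q+Te_i)-p_i(q)]$. This quantity is nonnegative and nondecreasing in $T$. For fixed $T$, it is continuous in $q$ and tends to zero as $\|q\|\to\infty$, so it is bounded. Moreover $\sup_q\eta_T(q)\to0$ as $T\downarrow0$. To see this, use $\eta_T\le\eta_1$ outside a large compact set and uniform continuity of $p$ on compact sets.

Let $a,b\in E$ be distinct, with finite bend $\beta$, and put $\ell=\|a-b\|_\infty$. By Lemma 3.7 they do not share a face. Their midpoint therefore lies in $\operatorname{int}Y=\operatorname{int}\operatorname{dom}R$. The chain rule gives $q\in\partial R(a)$ and $q'\in\partial R(b)$ with

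$$(q'-q)\cdot(b-a)=\beta\ell.$$

By Lemma 3.2(a), $a=p(q)$ and $b=p(q')$.

The nonnegative numbers $R(b)+C(q)-b\cdot q$ and $R(a)+C(q')-a\cdot q'$ sum to $\beta\ell$. In particular,

$$R(b)+C(q)-b\cdot q\le\beta\ell.\tag{4}$$

By (1), we also have $b\cdot(q+Te_i)-R(b)\le C(q+Te_i)\le C(q)+T(a_i+\eta_T(q))$. Combining this with (4), and arguing symmetrically at $q'$, we get for all $i$ and all $T>0$

$$b_i-a_i\le\eta_T(q)+\beta\ell/T,\qquad a_i-b_i\le\eta_T(q')+\beta\ell/T.\tag{5}$$

Consequently,

$$\ell\le2\max\{\eta_T(q),\eta_T(q')\}\quad\text{whenever }T\ge2\beta,\ T>0.\tag{6}$$

For (B1), choose $T$ with $\sup_q\eta_T(q)<\varepsilon/2$. By (6), every chord with $\ell\ge\varepsilon$ has $\beta>T/2$.

Suppose that (B2) fails for some $\varepsilon,L>0$. Then there are chords $[a_k,b_k]$ with efficient endpoints, $\ell_k\ge\varepsilon$, and $\beta_k\le L$, whose midpoints have no limit point in $\operatorname{int}Y$. Let $q_k,q_k'$ be the associated states. By (6) with $T=2L$, both $\ell_k$ and $\min\{\|q_k\|,\|q_k'\|\}$ are bounded.

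Pass to a subsequence, exchanging endpoints if necessary, so that $q_k\to q$, $a_k\to a=p(q)$, and $b_k\to b\ne a$. By (4), $R(b_k)$ is bounded, so $b\in\operatorname{dom}R$. The midpoint of $a$ and $b$ is not interior, so they share a face. Since $a$ is efficient, Lemma 3.7 gives $b\preceq a$.

If $q_k'$ has a bounded subsequence, then $b$ is a quoted price. It is therefore efficient, and Lemma 3.7 gives $a\preceq b$. Otherwise $\eta_T(q_k')\to0$ for each $T$. Letting $k\to\infty$ and then $T\to\infty$ in (5) again gives $a\preceq b$. In both cases $a=b$, a contradiction. □

This proves Theorem 3.5. Lemma 3.7 also recovers the necessity of the curvature condition of Li and Vaughan. If $R_0$ is bounded and $\partial^+Y_0$ contains a segment, then the join of its endpoints lies in $\operatorname{extend}(Y_0)$, which is impossible. Their condition is not sufficient, however.

*Example 3.9.* Let $Y_0=\{a\in[0,1]^2:a_1+a_2\ge1\}$ and $R_0(a)=|a|^2/2$. Then $R_0$ is bounded and strictly convex, and $\partial^+Y_0=\{(1,1)\}$. All three conditions in Section 2.1 hold. Yet for every $\lambda\ge1$,

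$$p(\lambda,0)=(1,0),\qquad p(\lambda,1)=(1,1).$$

So Liquidity Adaptation fails, contrary to their Theorems 3.8 and 3.12. Their proof needs each nonzero $u\in K$ to have a unique maximizer over $Y_0$, and this can fail when $u$ has a zero coordinate. Condition (B2) detects the problem: the chord from $(1,0)$ to $(1,1)$ has efficient endpoints, has bend 1, and lies on the boundary.

### 3.4. The Characterization Theorem

THEOREM 3.10. *Let the securities have arbitrary bounded payoffs. A buy-only market has a convex cost function and satisfies Properties 1–6 if and only if its cost function is*

$$C(q)=\sup_{a\in\mathbb R^n}a\cdot q-R(a)$$

*for a regularizer $R$ such that*

1. *every efficient point of $R$ lies in $A$;*
2. *$R$ is bounded on $\rho(\Omega)$;*
3. *$R$ satisfies the Bending Condition.*

*The regularizer is unique, and the worst-case loss is $\sup_\omega R(\rho(\omega))$.*

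PROOF. Continuous convex cost functions correspond bijectively to regularizers, and they satisfy Properties 1 and 2. By Theorem 3.5, Properties 3 and 6 together are equivalent to condition 3. Given these, Proposition 3.3 shows that Properties 5 and 4 are equivalent to conditions 1 and 2, respectively. □

Neither $R$ nor the prices are assumed to be bounded.

## 4. PRICE SPACES

A designer usually begins with the set of quotes that are acceptable. We now determine which sets can be realized. The next theorem uses the axioms exactly as stated, so it also covers nonconvex markets such as Example 3.1.

THEOREM 4.1. *Suppose that $\Omega$ is finite and that no security has a constant payoff. For a closed, convex, down-closed set $Y\subseteq\mathbb R^n$, the following are equivalent.*

*(a) $Y$ is the price space of a market satisfying Properties 1–6.*

*(b) $Y$ is the price space of such a market with a convex cost function.*

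*(c) $Y=\operatorname{cl}\operatorname{extend}(Y\cap A)$, and there is a finite set $V\subseteq Y$ with two properties: every payoff vector is dominated by a point of $V$, and the midpoint of any two distinct points of $V$ lies in $\operatorname{int}Y$.*

*When these hold, $V$ can be chosen to consist of joins of payoff vectors.*

Clearly (b) implies (a). We prove the other two implications in turn.

### 4.1. Necessity

Assume (a). By Proposition 3.3, $p(K)\subseteq Y\cap A$. The minimality of $Y$ then gives $Y=\operatorname{cl}\operatorname{extend}(Y\cap A)$.

Consider the joins of nonempty sets of payoff vectors. There are finitely many. Let $V_0$ consist of those that lie in $\operatorname{dom}R$, and let $V$ be the set of $\preceq$-maximal elements of $V_0$. Then $V\subseteq\operatorname{dom}R\subseteq Y$.

By Bounded Loss, each payoff vector belongs to $V_0$, so it is dominated by a point of $V$. If distinct $v,v'\in V$ shared a face, Lemma 3.7 would give $v\vee v'\in V_0$, contradicting maximality. This proves (c).

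### 4.2. Constructing a Market

Assume (c), and let $\sigma$ be the support function of $Y$. The idea is to fill out $Y$ with a growing family of curved sets, each containing $V$, and to charge a penalty for using the larger ones.

Discard the points of $V$ that dominate no payoff vector, so that $V\subseteq A$. Let $U=\{u\in K:\|u\|=1\}$. For each $u\in U$, choose $v_u\in V$ maximizing $u\cdot v$. There is $\kappa>0$ such that $(v+v')/2+\kappa\mathbf 1\in Y$ for all distinct $v,v'\in V$. Hence

$$\sigma(u)\ge u\cdot(v+v_u)/2+\kappa\ge u\cdot v+\kappa\qquad(v\in V,\ v\ne v_u).\tag{7}$$

Fix $\tau_0\ge1$ such that $|v|^2\le\tau_0$ and $|v-v'|^2\le\kappa\sqrt{\tau_0}$ for all $v,v'\in V$. Let $Q$ be the set of pairs $(a,\tau)\in A\times[\tau_0,\infty)$ satisfying

$$\frac{|a|^2}{\sqrt\tau}\le\sqrt\tau,\qquad\frac{|a-v_u|^2}{\sqrt\tau}+u\cdot a\le\sigma(u)\quad\text{for all }u\in U.\tag{8}$$

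The set $Q$ is closed, and $(a,\tau)\in Q$ implies $a\in Y\cap A$. By (7), $(v,\tau_0)\in Q$ for every $v\in V$.

LEMMA 4.2. *The set $Q$ is convex. Moreover, let $(a,\tau),(b,\tau')\in Q$ have midpoint $(m,\bar\tau)$, and put $t=\max\{\tau,\tau'\}$. Then*

$$(m+\gamma\mathbf 1,\bar\tau)\in Q\qquad\text{for }\ \gamma=\frac{|a-b|^2}{72\,n\sqrt t}.$$

PROOF. Consider the function $(x,s)\mapsto|x|^2/\sqrt s$. Its second derivative in direction $(\xi,\theta)$, with $z=\theta x/s$, equals

$$\frac{2|\xi|^2-2\xi\cdot z+\frac34|z|^2}{\sqrt s}=\frac{\frac23|\xi|^2+\frac34\left|z-\frac43\xi\right|^2}{\sqrt s}\ \ge\ \frac{2|\xi|^2}{3\sqrt s}.$$

Since $\sqrt\tau$ is concave, $Q$ is convex. The same bound shows that each constraint in (8) holds at $(m,\bar\tau)$ with slack at least

$$\Gamma=\frac18\cdot\frac{2|a-b|^2}{3\sqrt t}=\frac{|a-b|^2}{12\sqrt t}=6n\gamma.$$

We have $|a-b|\le2\sqrt t$ and $\bar\tau\ge t/2$, so $\gamma\le\Gamma\le\sqrt{\bar\tau}$. Also $|m-v|\le2\sqrt{\bar\tau}$ for $v\in V\cup\{0\}$. Replacing $m$ by $m+\gamma\mathbf 1$ therefore increases each left side in (8) by at most

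$$\gamma+\frac{2\gamma\sqrt n\cdot2\sqrt{\bar\tau}+n\gamma^2}{\sqrt{\bar\tau}}\le(1+4\sqrt n+n)\gamma\le\Gamma.$$

Finally, $m+\gamma\mathbf 1\in A$ because $A$ is convex and $A+K=A$. □

Let $\Phi$ be any continuous convex function on $[\tau_0,\infty)$ with $\Phi(\tau_0)=0$ and $\Phi(\tau)\ge e^{\tau-\tau_0}-1$. Define

$$C(q)=\max_{(a,\tau)\in Q}\big\{a\cdot(q+\mathbf 1)-\Phi(\tau)\big\}-c_0,\tag{9}$$

where $c_0$ makes $C(0)=0$. Shifting the state by a positive vector is a device of Othman and Sandholm [2011]. The maximum is attained because $|a|\le\sqrt\tau$ on $Q$. The function $C$ is convex, so Properties 1 and 2 hold.

**Prices and liquidity.** Let $(a,\tau)$ be optimal at $q\in K$. Comparison with $(v,\tau_0)$, for any $v\in V$, gives $\Phi(\tau)\le2\sqrt\tau(\|q\|+n)$. Thus $\tau\le T(\|q\|)$, where

$$T(y)=\sup\{\tau\ge\tau_0:\Phi(\tau)\le2\sqrt\tau\,(y+n)\}.$$

The function $T$ is finite and nondecreasing, and $T(y)=O(\log y)$ as $y\to\infty$.

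Let $(b,\tau')$ be optimal at $q'\in K$. Compare both optima with the point supplied by Lemma 4.2, add the two inequalities, and use the convexity of $\Phi$. The result is

$$\tfrac12(b-a)\cdot(q'-q)\ge\gamma\,(\|q\|+\|q'\|+2n).$$

Substituting the value of $\gamma$ gives

$$\|a-b\|_\infty\le\frac{36\,n\sqrt{T(\max\{\|q\|,\|q'\|\})}}{\|q\|+\|q'\|+2n}\ \|q-q'\|.\tag{10}$$

Taking $q'=q$ shows that the optimal $a$ is unique. Call it $p(q)$. It is a subgradient of $C$ at $q$, and by (10) it is locally Lipschitz in $q$. This gives Property 3. Property 6 follows from (10) and $T(y)=O(\log y)$.

**Arbitrage and loss.** All prices lie in $A$, so Property 5 holds. If $v\in V$ dominates $\rho(\omega)$, then $C(q)\ge v\cdot(q+\mathbf 1)-c_0\ge\rho(\omega)\cdot q+v\cdot\mathbf 1-c_0$. This gives Property 4.

**The price space.** Let $Y'$ be the price space of (9). All prices lie in $Y$, so $Y'\subseteq Y$. Conversely, let $a\in A\cap\operatorname{int}Y$. Then $\sigma(u)-u\cdot a$ is bounded below on $U$ by a positive constant, so $(a,\tau)\in Q$ for large $\tau$. Hence $R(a)<\infty$ and $a\in Y'$.

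The set $A\cap\operatorname{int}Y$ is nonempty. If $V$ has at least two points, it contains their midpoint. If $V=\{v\}$, the average of the payoff vectors is strictly below $v$ in every coordinate, because no security is constant, and this average lies in $A\cap\operatorname{int}Y$.

By convexity, $A\cap\operatorname{int}Y$ is therefore dense in $A\cap Y$. So $Y'\supseteq\operatorname{cl}\operatorname{extend}(Y\cap A)=Y$. This completes the proof of Theorem 4.1. □

### 4.3. Complete and Combinatorial Markets

In a complete market, $A=\{a\in K:\sum_ia_i\ge1\}$, and the criterion is explicit.

COROLLARY 4.3. *In a complete market, a closed, convex, down-closed set $Y$ is the price space of a market satisfying Properties 1–6 if and only if*

1. *$Y=\operatorname{cl}\operatorname{extend}(Y\cap A)$;*
2. *$e_i\in Y$ for all $i$;*
3. *$(e_i+e_j)/2\in\operatorname{int}Y$ for all $i\ne j$.*

PROOF. For sufficiency, take $V=\{e_1,\dots,e_n\}$. For necessity, conditions 1 and 2 are immediate from Theorem 4.1(c). Suppose that $(e_i+e_j)/2$ lies on a face with normal $u$. Since $\sigma(u)\ge\max_ku_k$, we have $u_i=u_j=\sigma(u)>0$. Points of $V$ that dominate $e_i$ and $e_j$ lie on this face, so they coincide in a single point $v$. But then $v\cdot u\ge2\sigma(u)$, which is impossible. □

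*Remark 4.4 (History-dependent markets).* In a complete market, dropping Properties 1 and 2 produces no new price spaces. To state this precisely, let a market quote $p(s)$ after each finite sequence $s$ of purchases. Let it charge $\int_0^1p(s,\theta r)\cdot r\,d\theta$ for a further bundle $r$, where $p(s,\theta r)$ is continuous in $\theta$ and equals $p(s)$ at $\theta=0$. Suppose that the market admits no arbitrage and loses at most $B$. Suppose also that, for each $r$, $\sup_{\theta\in[0,1]}\|p(s,\theta r)-p(s)\|_\infty\to0$ as the volume of $s$ grows. Define $\sigma$ and $Y$ from the quoted prices as before.

All prices lie in $A$, which gives condition 1. The purchase $\lambda u$ costs at most $\lambda\sigma(u)$, so bounded loss gives $\sigma(u)\ge\max_ku_k$, which is condition 2. If condition 3 failed, there would be $u$ with $u_i=u_j=\sigma(u)>0$. Buying $\lambda u$ and then $Te_i$ shows that $p_i(\lambda u)\ge1-B/T-o(1)$ as $\lambda\to\infty$, and the same holds for $j$. Since prices are nonnegative, $\liminf_\lambda p(\lambda u)\cdot u\ge2\sigma(u)$, a contradiction.

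Joins impose a real restriction in combinatorial markets. Suppose that "yes" and "no" securities are offered on each of two logically independent events, and that no price ever exceeds \$1. The payoff vectors $(1,0,1,0)$ and $(1,0,0,1)$ then share the face with normal $e_1$. By Lemma 3.7, heavy buying of the first security drives *both* prices for the second event to \$1. A market satisfying the six axioms must accept this or quote the first security above its largest payoff.

## 5. LIQUIDITY GROWTH AND PROFITABILITY

### 5.1. How Fast Can Liquidity Grow?

Define the *price impact beyond volume $x$* by

$$I(x)=\sup\left\{\frac{\|p(q)-p(q')\|_\infty}{\|q-q'\|}:\ q\ne q'\in K,\ \|q\|,\|q'\|\ge x\right\}.$$

Call $Y$ a *box* if $Y=\{a:a_i\le\sigma(e_i)\text{ for all }i\}$. We first record how $\sigma$ is approached along rays.

LEMMA 5.1. *Under Properties 2, 3, and 6, both $p(\lambda u)\cdot u$ and $C(\lambda u)/\lambda$ increase to $\sigma(u)$ as $\lambda\to\infty$, for each $u\in K\setminus\{0\}$.*

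PROOF. By (1), $p(\lambda u)\cdot u$ is nondecreasing in $\lambda$. For any $q\in K$, (1) and Property 6 give $p(q)\cdot u\le p(q+\lambda u)\cdot u=p(\lambda u)\cdot u+o(1)$. This proves the first claim. The ratio $C(\lambda u)/\lambda$ is the average of $p(su)\cdot u$ over $s\in[0,\lambda]$, which proves the second. □

THEOREM 5.2. *Under the hypotheses of Theorem 4.1, let $Y$ satisfy condition (c). Consider markets with price space $Y$ that satisfy Properties 1–6.*

1. *For every function $g(x)\to\infty$, some such market with a convex cost function has $I(x)\le g(x)/x$ for all large $x$.*
2. *If $Y$ is not a box, every such market has $\liminf_{x\to\infty}xI(x)>0$.*
3. *If $\sigma$ is finite on $K$, some such market has $I(x)=O(1/x)$ if and only if $\sigma$ has a Lipschitz gradient on $W=\{u\in K:\|u\|\ge1\}$.*

PROOF. *Part 1.* We may assume that $g\ge1$ on $[1,\infty)$. Put $\hat g(y)=\inf_{1\le x\le y}g(x)y/x$. Then $\hat g\le g$, the ratio $\hat g(y)/y$ is nonincreasing, and

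$$\hat g(y)\ge\min\Big\{\sqrt y,\ \inf_{x\ge\sqrt y}g(x)\Big\}\to\infty.$$

Let $h(y)=(\hat g(y)/(18n))^2$, and let $y^*(\tau)=\sup(\{1\}\cup\{y\ge1:h(y)<\tau\})$. The function $y^*$ is finite and nondecreasing. Choose $\Phi$ in (9) to be piecewise linear, with slopes increasing so quickly that, in addition to the earlier requirements,

$$\Phi(\tau)>2\sqrt\tau\,(y^*(\tau)+1+n)\qquad\text{for }\tau\ge\tau_0+1.$$

Take $y$ so large that $h(y)\ge\tau_0+1$. If $\tau>h(y)$, then $y\le y^*(\tau)$, so $\Phi(\tau)>2\sqrt\tau(y+1+n)$. Hence $T(y+1)\le h(y)$. By (10), the local Lipschitz constant of $p$ at volume $y$ is at most $18n\sqrt{h(y)}/y=\hat g(y)/y$. The set $\{q\in K:\|q\|\ge x\}$ is convex, so $I(x)\le\hat g(x)/x\le g(x)/x$ for large $x$.

*Part 2.* Since $Y$ is closed and is not a box, there are $z$ and $\eta>0$ with $z_i<\sigma(e_i)$ for all $i$ and $z-\eta\mathbf 1\notin Y$. By Lemma 5.1, for large $x$ we have $p_i(xe_i)\ge z_i$ for all $i$. The vector $p(xe_1)$ lies in $Y$, so $p_i(xe_1)<z_i-\eta$ for some $i$. The states $xe_1$ and $xe_i$ are at distance $2x$. Therefore $I(x)\ge\eta/(2x)$.

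*Part 3.* Here $Y\cap A$ is compact, and it contains all prices. Suppose that $I(x)=O(1/x)$. For large $x$, the maps $u\mapsto p(xu)$ are uniformly bounded and uniformly Lipschitz on $W$. They are the gradients of the functions $C(xu)/x$, which converge to $\sigma$. By the Arzelà–Ascoli theorem, a subsequence of these gradients converges locally uniformly to a Lipschitz map. Passing to the limit in the integral formula of Property 3 shows that this map is the gradient of $\sigma$.

Conversely, take the homogeneous risk measure $C(q)=\sigma(q+\mathbf 1)-\sigma(\mathbf 1)$ of Othman and Sandholm [2011]. It is convex and satisfies Property 3. Since $\nabla\sigma$ is homogeneous of degree zero, $I(x)=O(1/x)$, which gives Property 6.

The compact set $Y\cap A$ has support function $\sigma$ on $K$, so it contains the maximizer $\nabla\sigma(q+\mathbf 1)$. This gives Property 5. Every payoff vector lies in $Y$, which gives Property 4. Finally, $C(\lambda u)/\lambda\to\sigma(u)$, so the price space is $Y$ by Lemma 5.1. □

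If $Y$ is the extension of a polytope and is not a box, then $\sigma$ is not differentiable on $W$. For such spaces part 1 is sharp: the factor $g$ can grow as slowly as desired, but it cannot be constant.

### 5.2. Profit under a Limit on Information Loss

Consider a complete market. Li and Vaughan measure information loss by $\sum_ip_i-1$, and they observe that a larger price space brings more profit. Their curvature requirement leads them to shrink the region of acceptable quotes to an $\ell_\alpha$ ball. Corollary 4.3 lets us use the whole region.

Fix $0<t<1$. Call a market *$t$-accurate* if its prices always lie in

$$P_t=\Big\{a\in[0,1]^n:\sum_ia_i\le1+t\Big\}.$$

Let $q_{[1]}\ge q_{[2]}$ be the two largest coordinates of $q$. The profit guaranteed in state $q$ is $G(q)=C(q)-q_{[1]}$.

THEOREM 5.3. *Consider $t$-accurate complete markets satisfying Properties 1–6.*

1. *Every such market has $G(q)\le t\,q_{[2]}$ for all $q\in K$.*
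2. *Some such market, with a convex cost function, has $G(q)\ge t\,q_{[2]}-o(\|q\|)$, uniformly as $\|q\|\to\infty$.*
3. *In every such market, the shortfall $t\,q_{[2]}-G(q)$ is unbounded. If $C(q)=\sup_{a\in Y_0}a\cdot q-R_0(a)$ with $R_0$ bounded on $Y_0$, the shortfall grows linearly along some ray.*

PROOF. The set $Y_t=\operatorname{extend}(P_t)$ has support function $\sigma_t(q)=q_{[1]}+tq_{[2]}$ on $K$. Part 1 follows from (2). The shortfall equals $\sigma_t(q)-C(q)$.

For part 2, we check Corollary 4.3. Every point of $P_t$ is dominated by a point of $P_t$ with coordinate sum $1+t$, and such a point lies in $A$. Each $e_i$ lies in $P_t$. For $i\ne j$, the point $(e_i+e_j)/2+(t/n)\mathbf 1$ lies in $P_t$, so $(e_i+e_j)/2\in\operatorname{int}Y_t$.

Thus some convex market satisfying the axioms has price space $Y_t$. Its prices lie in $Y_t\cap A\subseteq P_t$. By Lemma 5.1 and Dini's theorem, $C(\lambda u)/\lambda\to\sigma_t(u)$ uniformly on $U$. This proves part 2.

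For part 3, suppose that $C\ge\sigma_t-M$ for some constant $M$. Then $R\le M$ on $Y_t$, and the price space is $Y_t$. The points $e_1+te_2$ and $te_1+e_2$ lie on the face with normal $\mathbf 1$. Lemma 3.7 puts their join $e_1+e_2$ in $Y_t$, which is false because $t<1$. So the shortfall is unbounded.

If $R_0$ is bounded, then $C$ differs by a bounded amount from the support function $\sigma_0$ of $Y_0$. Hence $\sigma_0\le\sigma_t$ on $K$, and equality cannot hold everywhere. The shortfall grows linearly along any ray on which $\sigma_0<\sigma_t$. □

## 6. CONCLUSION

For convex cost functions and arbitrary bounded securities, the six axioms of adaptive-liquidity market making are equivalent to three conditions on the conjugate. For finitely many outcomes and nonconstant securities, the possible price spaces are described by a condition on finitely many points, together with compatibility with no arbitrage. The requirement of a curved boundary comes from assuming a bounded conjugate. Without that assumption, flat boundaries are available at an arbitrarily small cost in the growth rate of liquidity.

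Three questions remain open. We have characterized the price spaces of nonconvex markets, but not the nonconvex cost functions themselves. Our classification of price spaces uses the finiteness of the outcome space. Finally, Remark 4.4 treats history-dependent markets only in the complete case, because the second half of Lemma 3.7 relies on reordering purchases.
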